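# Learning Probabilistic Automata with Worst-Case Transitions in Polynomial Time through Perturbed Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning probabilistic automata and hidden Markov models (HMMs) from independent samples. In the worst case this is as hard as learning noisy parities. We show that every probabilistic automaton, over any alphabet, can be learned in total variation in polynomial time once its initial and final weights receive an inverse-polynomial random perturbation. The transition weights stay worst-case, and we make no assumption on rank, conditioning, sparsity, determinism or state frequencies. The algorithm decomposes cross-moment matrices of non-linear features of the string, and squares its own error before each decomposition. It also learns time-inhomogeneous HMMs with perturbed emissions over a binary alphabet, provided that no hidden state is rare.

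## 1 Introduction

Probabilistic automata and HMMs are the basic finite-state models for sequences in speech, language and biology. The two are essentially equivalent [DDE05]. Both can encode parities with noise, so learning them from independent samples is believed to be intractable [KMR+94, MR05].

Spectral methods avoid this obstacle when a short window of symbols reveals the hidden state in a well-conditioned way. That condition is restrictive in the overcomplete regime, where there are many states and few symbols. Smoothed analysis [ST04] asks whether a small random perturbation of the model can replace it. The known polynomial-time result of this kind needs observations whose dimension is polynomial in the number of states, and a sparse, well-conditioned transition matrix [BCPV19]. This leaves the following question.

> Can a model with many states, a constant-size alphabet and worst-case transitions be learned in polynomial time after a small random perturbation?

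We give a positive answer for learning the distribution, in two perturbation models. There are three difficulties: (i) states may differ only on long windows, which have exponentially many strings; (ii) the moment matrices can remain arbitrarily ill-conditioned after the perturbation; and (iii) any method that extends windows step by step and loses even a constant factor per step has exponential error.

### 1.1 Summary of Results

We contribute (i) a polynomial-time learner for automata with perturbed endpoints, (ii) a polynomial-time learner for HMMs with perturbed emissions over any alphabet, and (iii) a general theorem behind both, on learning a matrix product from one random bilinear measurement of each sub-product.

**Perturbed endpoints:** Take any automaton with $n$ states, $d$ symbols and expected run length at most $L$. Perturb its $n$ initial and $n$ final weights by noise of size $\sigma$, and normalize. We learn the resulting distribution to error $\epsilon$, with probability $1-\delta$, in time $\mathrm{poly}(n,d,L,1/\sigma,1/\epsilon,1/\delta)$ (Theorem 8).

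**Perturbed emissions:** Take any HMM of length $T$ in which each state has probability at least $\pi_{\min}$ at each time. Perturb its emission probabilities independently. We learn it in time $\mathrm{poly}(n,d,T,1/\pi_{\min},1/\sigma,1/\epsilon,1/\delta)$, even when $d=2$ (Theorem 9).

**Scope of the guarantees:** The output is a distribution that can be sampled and evaluated in polynomial time. We do not recover parameters. Theorem 8 concerns time-homogeneous models, while Theorem 9 needs a separate perturbation at each time step. The polynomials have large degree, and we have not optimized them.

**Related work:** **(a) Spectral learning:** The algorithms of [MR05, HKZ12, BCLQ14] depend on a smallest singular value. Huang et al. [HGKD16] show that a generic HMM is determined by windows of logarithmic length. Their sample bound also depends on a singular value, whose analysis they leave open. Sharan et al. [SKLV17] learn HMMs with random emissions and sparse, well-conditioned transitions that have few short cycles. They also show that parameter recovery can need superpolynomially many samples over polylogarithmic alphabets. The closest work is that of Bhaskara et al. [BCPV19], described above. Both [SKLV17] and [BCPV19] exclude rare states. They recover the parameters of a stationary model, so our theorems do not contain theirs.

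**(b) Other restrictions and other access:** Deterministic probabilistic automata with distinguishable states are learnable [RST98, CT04], as are deterministic automata with random transitions [Che26]. With conditional queries, HMMs can be learned under a fidelity condition [KKMZ23] and in general [LM24]. We use independent samples only.

**(c) Techniques:** Lemma 2 is a quantitative form of an argument of Flanders [Fla62]. Formula (4) is a variant of the tangent-space projector for tensor trains [LOV15]. Its product-of-errors remainder is familiar from doubly robust estimation [BR05]. Lemma 6 computes a regularized Lewis basis [Lew78] by rescaling in the style of [DV08].

## 2 Preliminaries

For an integer interval $I=[a,b]$, let $E_I$ be the space of real functions on $[d]^I$, with norm $\|f\|=\sum_x|f(x)|$. Operators carry the induced norm. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the spectral norm.

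An operator on $E_J$ acts on $E_I$, for $I\supseteq J$, by leaving the other positions alone. This preserves its norm, and operators on disjoint intervals commute. A *cut* splits $I$ into a nonempty prefix and a nonempty suffix, and so turns $f\in E_I$ into a matrix. As is usual for spectral methods, we count real arithmetic operations and allow exact matrix decompositions.

**Sketch:** A *sketch* on $I$ is an operator given in the form
$$\Pi f=\sum_{i=1}^m\langle\psi_i,f\rangle\,\mu_i,\qquad \psi_i:[d]^I\to[-1,1],\quad \mu_i\in E_I .$$
Its *size* is $m$ and its *weight* is $\sum_i\|\mu_i\|$. The weight bounds $\|\Pi\|$. Sizes and weights add under sums and multiply under tensor products. The identity on one position has size and weight $d$. The sketch on an empty interval is always the identity.

### 2.1 Problem Formulation

Throughout, $d\ge2$, and the learner knows the numerical parameters that appear in its running time.

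**Model 1 (perturbed endpoints).** A probabilistic automaton has an initial distribution $u_0\in\mathbb R^n$, nonnegative matrices $C(1),\dots,C(d)$, and stopping probabilities $v_0$. With $\bar C=\sum_cC(c)$, they satisfy $\bar C\mathbf 1+v_0=\mathbf 1$. We assume $\sum_{\ell\ge0}\bar C^\ell\mathbf 1\le L\mathbf 1$. In words, a run from any state visits at most $L$ states in expectation.

For $\sigma\le1/2$, draw $g,g'$ independently and uniformly from $[0,1]^n$, once, and set
$$u=(1-\sigma)u_0+\sigma g,\qquad v=(1-\sigma)v_0+\sigma g'.$$
The learner receives independent strings from
$$p(x_1\cdots x_\ell)=u^\top C(x_1)\cdots C(x_\ell)\,v/Z,$$
where $Z$ normalizes over all finite strings. This is again the law of a probabilistic automaton, whose transition matrices are the $C(c)$ conjugated by one diagonal matrix. It is within $O(\sigma nL)$ of the original law.

**Model 2 (perturbed emissions).** The hidden states $s_1,\dots,s_T$ form an arbitrary Markov chain, with transition matrices $M_t$. There are at most $n$ states at each time, each of probability at least $\pi_{\min}$. The symbol $o_t$ is drawn from $O_t(\cdot\mid s_t)$. The distributions $O_t(\cdot\mid q)$ are drawn once, independently over $(t,q)$, and each number $O_t(1\mid q)$ has density at most $1/\sigma$. The learner receives independent copies of $(o_1,\dots,o_T)$.

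**A common form.** Let $M_0,\dots,M_T$ and $C_t(c)$, for $t\in[T]$ and $c\in[d]$, be nonnegative matrices of compatible shapes with at most $n$ rows and columns. Suppose that $M_t$ and $\sum_cC_t(c)$ have row sums at most one. For $I=[a,b]\subseteq[T]$, put
$$A_I(x)=M_{a-1}C_a(x_a)M_a\cdots C_b(x_b)M_b. \tag{1}$$
Each entry $A_I^{qq'}$ is an element of $E_I$ of norm at most one. Each interval has two *probes* $u_I,v_I$, which are vectors with entries in $[0,1]$. We define
$$F_I=u_I^\top A_I\,v_I.$$
A *query of tolerance $\tau$* specifies $I$ and $\psi:[d]^I\to[-1,1]$, and returns $\langle\psi,F_I\rangle$ within $\tau$. We write $N=ndT$.

The *error* of a sketch on $J$ is
$$\mathrm{err}(\Pi_J)=\max_{q,q'}\|(\mathrm{Id}-\Pi_J)A_J^{qq'}\|.$$
Let $J\subseteq I$, let $y\ge0$, and let $z$ have entries in $[0,1]$. Grouping the factors of (1) gives
$$y^\top A_Iz=\sum_{r,r'}f_r\otimes A_J^{rr'}\otimes f'_{r'},\qquad \sum_r\|f_r\|\le\sum_qy_q,\quad\|f'_{r'}\|\le1. \tag{2}$$
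Therefore
$$\|(\mathrm{Id}-\Pi_J)A_I^{qq'}\|\le n\,\mathrm{err}(\Pi_J),\qquad \|(\mathrm{Id}-\Pi_J)F_I\|\le n^2\,\mathrm{err}(\Pi_J). \tag{3}$$

### 2.2 Review of Standard Tools

We use Auerbach's lemma together with the Hahn–Banach theorem [Woj91]. Every finite-dimensional subspace of a normed space has a basis of unit vectors whose coordinate functionals extend to the whole space with norm one.

We also use the usual conversion of approximate marginals into a sampler.

**Lemma 1 (Autoregressive sampler).** *Let $F\in E_{[a,b]}$ be nonnegative, and let $F^{(s)}$ be its marginal on $[a,s]$. Suppose $\|h_s-F^{(s)}\|\le\zeta$ for every $s$. Let $\nu$ draw each $x_s$ with probability proportional to $\max\{h_s(x_a,\dots,x_s),0\}$, or uniformly if all $d$ values vanish. Then*
$$\big\|F-\|F\|\nu\big\|\le2(b-a+1)\zeta.$$

The proofs of all lemmas are in Appendix A.

## 3 Extension of Flanders' Argument to Random Probes

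### 3.1 Control along a matrix pencil

Suppose $H$ has maximal rank in a linear space of real matrices. Flanders observed that every matrix in the space maps the kernel of $H$ into the image of $H$. Equivalently, it has the form $YH+HX^\top$. We show that at a random point of a pencil, $X$ and $Y$ have polynomial norm, however small the singular values of $H$ are.

**Definition 1 (Control).** For $F,G\in E_I$, we say that $F$ *$K$-controls* $G$ if, for every cut of $I$, every operator $\mathcal L$ on the prefix and every operator $\mathcal R$ on the suffix,
$$\|\mathcal L\mathcal RG\|\le K\big(\|\mathcal R\|\,\|\mathcal LF\|+\|\mathcal L\|\,\|\mathcal RF\|\big).$$

**Lemma 2 (Stable Flanders decomposition).** *Let $H_0,H_1$ be matrices of rank at most $n$, let $t$ have density at most $1/\sigma$, and put $H=H_0+tH_1$. With probability at least $1-\delta$,*
$$H_1=YH+HX^\top$$
*for some $X,Y$ of $\ell_1\to\ell_1$ norm at most $2^{11}n^7/(\sigma\delta)$.*

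### 3.2 Control for matrix products

**Definition 2 (Good probes).** The probes are *$K$-good* if the following hold for all $I,q,q'$:

1. The entries of $u_I$ and $v_I$ lie in $[1/K,1]$.
2. $F_I$ $K$-controls $G_I^q:=e_q^\top A_Iv_I$.
3. $G_I^q$ $K$-controls $A_I^{qq'}$.

**Lemma 3 (Random probes are good).** *Suppose that, for every $I$, each entry of $(u_I,v_I)$ has density at most $1/\sigma$ conditionally on $A_I$ and on the other entries of $(u_I,v_I)$. Then with probability at least $1-\delta$ the probes are $K$-good, for $K=N^{O(1)}/(\sigma\delta)$.*

No independence between intervals is required. In particular, all intervals may share the same two probes.

## 4 Algorithm and Guarantees

We construct, for every interval, a small sketch that nearly fixes all entries of $A_I$. The data give access only to the single combination $F_I$.

### 4.1 Preliminary insights

**Splicing:** Let $\Pi=(\Pi_J)$ be a family of sketches. For $J=[a,b]$, define
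$$\mathcal S[\Pi]_J=\Pi_{[a,b-1]}+\sum_{s=a}^{b-1}\big(\Pi_{[a,s-1]}-\Pi_{[a,s]}\big)\,\Pi_{[s+2,b]}. \tag{4}$$
This uses only proper subintervals of $J$. Each product leaves at most two positions uncovered. So if the $\Pi$'s have size at most $m$ and weight at most $w$, with $m,w\ge1$, then $\mathcal S[\Pi]_J$ has size at most $2Td^2m^2$ and weight at most $2Td^2w^2$. Telescoping gives
$$\mathrm{Id}-\mathcal S[\Pi]_J=\sum_{s=a}^{b-2}\big(\Pi_{[a,s-1]}-\Pi_{[a,s]}\big)\big(\mathrm{Id}-\Pi_{[s+2,b]}\big). \tag{5}$$

**Squaring the error:** Every term of (5) has one error on each side of position $s+1$. Given the hidden states at that position, the two errors multiply.

**Lemma 4 (Squaring).** *If $\mathrm{err}(\Pi_J)\le\eta$ for all $J\subsetneq I$, then $\mathrm{err}(\mathcal S[\Pi]_I)\le2n^2T\eta^2$.*

**Passing from the observed function to the hidden ones:** Splicing increases the size. We can cut the size back to $n^2$ by a singular value decomposition, but this preserves only the observed function $F_I$. Each term of (5) has the form used in Definition 1, so further splicing recovers the hidden functions.

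**Lemma 5 (Transfer).** *Let $F$ $K$-control $G$ in $E_I$. Suppose that $\|Q_J\|\le w'$, where $w'\ge1$, and $\|(\mathrm{Id}-Q_J)F\|\le\zeta$ for all $J\subseteq I$. Then for all $J\subseteq I$,*
$$\|(\mathrm{Id}-\mathcal S[Q]_J)G\|\le6TKw'\zeta.$$

**Restoring the weight:** These steps also increase the weight. We reset it by choosing new, non-linear test functions.

**Lemma 6 (Rebalancing).** *Let $\tau\le1/(10m)$. Let $\nu$ be a distribution on $[d]^I$, and let $\phi:[d]^I\to\mathbb R^m$ satisfy $|\phi(x)|\le1/\tau$. Using $\mathrm{poly}(m,1/\tau,\log(1/\delta))$ operations, samples from $\nu$ and evaluations of $\phi$, one can find a sketch $\Pi$ of size $m$ such that, with probability at least $1-\delta$, its weight is at most $10m^{3/2}$ and*
$$\|(\mathrm{Id}-\Pi)(\nu\cdot c^\top\phi)\|\le20m^{3/2}\tau\qquad\text{for all }c\in[-1,1]^m.$$
*Its functions at $x$ are computed from $\nu(x)$ and $\phi(x)$ in $O(m^2)$ operations.*

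Transfer and rebalancing each lose a polynomial factor in accuracy. Squaring repays these losses at every step.

### 4.2 Learning matrix products

We call the algorithm SPLICE (SPectral Learning by Interval Compression and Error-squaring). Its parameters are
$$m=8T^3d^6n^8,\qquad w=10m^{3/2},\qquad \eta=\min\{\epsilon,\;N^{-c_0}K^{-2}/2\},\qquad\tau=\eta^2,$$
where $c_0$ is a sufficiently large absolute constant.

> **Algorithm 1: SPLICE**
>
> For each interval $I=[a,b]\subseteq[T]$, in order of increasing length:
>
> 1. **Square.** Set $D_J=\mathcal S[\Pi]_J$ for all $J\subseteq I$.
> 2. **Compress.** For each $J\subseteq I$, let $J^-$ and $J^+$ be the parts of $I$ before and after $J$. Write $D_J=\sum_i\mu_i\psi_i^\top$ and $D_{J^-}D_{J^+}=\sum_j\mu'_j\psi_j'^\top$. Query the cross-moment matrix $B_{ij}=\langle\psi_i\otimes\psi'_j,F_I\rangle$. Let $U$ be the orthogonal projector onto the top $n^2$ left singular vectors of the estimate, or onto all of them if there are fewer. Set $Q_J=\sum_{i,k}U_{ik}\,\mu_i\psi_k^\top$.
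> 3. **Transfer.** Set $R=\mathcal S[\mathcal S[Q]]_I$, and write $R=\sum_{i=1}^m\rho_i\chi_i^\top$.
> 4. **Build a sampler.** For each $s\in I$, query the coefficients of $D_{[a,s]}F_I^{(s)}$, and let $h_s$ be the resulting estimate. Form $\nu_I$ as in Lemma 1.
> 5. **Rebalance.** Put $\phi(x)=\rho(x)/\nu_I(x)$ if $0<|\rho(x)|\le\nu_I(x)/\tau$, and $\phi(x)=0$ otherwise. Obtain $\Pi_I$ from $(\nu_I,\phi)$ by Lemma 6.
>
> Return all $\Pi_I$ and $\nu_I$.

**Theorem 7 (Learning from good probes).** *Suppose the probes are $K$-good. SPLICE uses queries of tolerance $1/\mathrm{poly}(N,K,1/\epsilon)$ and runs in time $\mathrm{poly}(N,K,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, every $\Pi_I$ has size at most $m$ and weight at most $w$, and*
$$\mathrm{err}(\Pi_I)\le\epsilon,\qquad\big\|F_I-\|F_I\|\nu_I\big\|\le\epsilon.$$
*All queried and returned functions can be evaluated, and each $\nu_I$ sampled, in time $N^{O(1)}$.*

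**Proof Sketch:** If shorter intervals have error $\eta$, Step 1 gives error $N^{O(1)}\eta^2$. Steps 2 and 3 bring the size back to $m$, and Step 5 brings the weight back to $w$. The final error is at most $N^{c_0}K^2(\eta^2+\tau)\le\eta$. The full proof is in Appendix B.

### 4.3 Learning probabilistic automata

**Theorem 8 (Perturbed endpoints).** *In Model 1, there is an algorithm that uses $\mathrm{poly}(n,d,L,1/\sigma,1/\epsilon,1/\delta)$ samples and time, and outputs a sampler and an evaluator for a distribution $\hat p$. With probability at least $1-\delta$ over the perturbation, the samples and the algorithm, $d_{\rm TV}(p,\hat p)\le\epsilon$.*

**Proof Sketch:** Strings of length $\ell$ give access to $F_I$ for all intervals of length $\ell$. The probes are the initial and final weights. See Appendix C.1.

### 4.4 Learning HMMs

**Theorem 9 (Perturbed emissions).** *In Model 2, the same guarantee holds for the law of $(o_1,\dots,o_T)$, with $\mathrm{poly}(n,d,T,1/\pi_{\min},1/\sigma,1/\epsilon,1/\delta)$ samples and time.*

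**Proof Sketch:** The symbols just before and just after an interval supply its probes. See Appendix C.2.

### 4.5 Analysis of SPLICE

**Sample Complexity:** Each query is an average of a bounded function. By Hoeffding's inequality, $O(\tau^{-2}\log(1/\delta'))$ fresh samples answer it with failure probability $\delta'$. Theorem 7 allows arbitrary answers within the tolerance. Hence both learners also tolerate a sufficiently small inverse-polynomial corruption of the sampling distribution in total variation.

**Computational Complexity:** There are at most $T^2$ intervals. Each needs $N^{O(1)}$ queries and matrix decompositions, and one call to Lemma 6. The features are defined recursively, and Appendix B evaluates them by dynamic programming.

The dependence on $1/\sigma$ in Theorem 8 cannot be made polylogarithmic unless noisy parities are learnable in polynomial time. For exponentially small $\sigma$, polynomially many samples cannot distinguish the perturbed automaton from the original, and the reduction of [KMR+94] applies.

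## 5 Conclusion

Perturbing $2n$ numbers makes every probabilistic automaton learnable in polynomial time, whatever its transitions. Three questions remain open. The first is whether the dependence on $\pi_{\min}$ in Theorem 9 can be removed. The second concerns stationary HMMs that reuse one perturbed emission matrix at every step. There the probes depend on $A_I$, so Lemma 3 does not apply. The third is whether the learner can output an automaton.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 1

For nonnegative vectors $\alpha,\beta$ with $\beta\ne0$, the triangle inequality in $\ell_1$ gives
$$\Big\|\alpha-\|\alpha\|\frac{\beta}{\|\beta\|}\Big\|\le2\|\alpha-\beta\|.$$
If $\beta=0$, the same bound holds with any distribution in place of $\beta/\|\beta\|$.

Replace the conditional distributions of $F$ by those of $\nu$ one at a time, starting from the last. The replacement at position $s$ costs
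$$\sum_x\big\|F^{(s)}(x,\cdot)-\|F^{(s)}(x,\cdot)\|\,\nu(\cdot\mid x)\big\|\le2\|F^{(s)}-\max\{h_s,0\}\|\le2\zeta.$$
Summing over $s$ proves the lemma. ∎

### A.2 Proof of Lemma 2

**Reduction to small matrices.** Put $r=2n$. The columns of $H_0$ and $H_1$ together span at most $r$ dimensions, and so do the rows. Choose Auerbach bases for these two spaces in $\ell_1$, padded with zeros to length $r$. Let $V,W$ be the basis matrices and $V^*,W^*$ the coordinate maps. Then
$$H_i=VB_iW^\top,\qquad B_i=V^*H_iW^{*\top}\in\mathbb R^{r\times r}.$$
The maps $V,W$ have $\ell_2\to\ell_1$ norm at most $\sqrt r$. The maps $V^*,W^*$ have $\ell_1\to\ell_2$ norm at most $\sqrt r$.

Let $B(t)=B_0+tB_1$. Suppose $B_1=Y_0B(t)+B(t)X_0^\top$. Then $Y=VY_0V^*$ and $X=WX_0W^*$ give the required decomposition, with $\|Y\|\le r\|Y_0\|_2$ and $\|X\|\le r\|X_0\|_2$.

**Logarithmic derivatives.** A nonzero real polynomial $f$ of degree at most $r$, with complex roots $z_j$, satisfies $f'/f=\sum_j1/(t-z_j)$. So $|f'(t)|\le(r/\gamma)|f(t)|$ except with probability $2r\gamma/\sigma$. The zero polynomial satisfies this bound everywhere.

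Now let $f$ take values in a normed space. Its coefficients span at most $r+1\le2r$ dimensions. Applying the scalar bound to each Auerbach coordinate gives
$$\|f'(t)\|\le(2r^2/\gamma)\|f(t)\|$$
except with probability $4r^2\gamma/\sigma$.

Apply this, in the spectral norm, to the matrix $\wedge^kB(t)$ of $k\times k$ minors, for $k=1,\dots,r$. Take $\gamma=\sigma\delta/(4r^3)$. With probability at least $1-\delta$,
$$\Big\|\frac{d}{dt}\wedge^kB(t)\Big\|_2\le K_0\|\wedge^kB(t)\|_2\quad\text{for all }k,\qquad K_0=\frac{8r^5}{\sigma\delta}. \tag{6}$$

**Entries in the singular bases.** Fix such a $t$. Constant orthogonal changes of the two bases preserve (6). We may therefore assume $B(t)=\mathrm{diag}(s_1,\dots,s_r)$ with $s_1\ge\dots\ge s_r\ge0$. Let $\varrho$ be its rank, and write $B_1=(b_{ij})$. Then $\|\wedge^kB(t)\|_2=s_1\cdots s_k$.

Given $i,j$, let $k=\min\{i,j,\varrho+1\}$. The minor with rows $\{1,\dots,k-1,i\}$ and columns $\{1,\dots,k-1,j\}$ has derivative
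$$s_1\cdots s_{k-1}\Big(b_{ij}+\mathbf 1_{i=j}\,s_i\sum_{l<k}\frac{b_{ll}}{s_l}\Big).$$
By (6), the bracket has absolute value at most $K_0s_k$. There are three cases.

- If $i\ne j$, then $|b_{ij}|\le K_0\max\{s_i,s_j\}$.
- If $i=j>\varrho$, then $b_{ii}=0$.
- If $i=j\le\varrho$, then $|\sum_{l\le i}b_{ll}/s_l|\le K_0$. Subtracting consecutive sums gives $|b_{ii}|\le2K_0s_i$.

Set $(Y_0)_{ij}=b_{ij}/s_j$ for $j\le i$, and $(X_0^\top)_{ij}=b_{ij}/s_i$ for $i<j$, reading $0/0$ as $0$. Set all other entries to zero. Then $B_1=Y_0B(t)+B(t)X_0^\top$, and both matrices have spectral norm at most $2rK_0$. Thus
$$\|X\|,\|Y\|\le2r^2K_0=2^{11}n^7/(\sigma\delta).\qquad∎$$

### A.3 Proof of Lemma 3

Fix $I$, a cut and $q$. Every function $y^\top A_Iz$ has rank at most $n$ at the cut. Conditionally on $A_I$ and the other probe entries, $F_I=H_0+u_I(q)\,G_I^q$ for a fixed $H_0$ of this form. Lemma 2 gives $G_I^q=YF_I+F_IX^\top$. In matrix notation,
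$$\mathcal LG_I^q\mathcal R^\top=\mathcal LY(F_I\mathcal R^\top)+(\mathcal LF_I)(\mathcal RX)^\top.$$
Taking entrywise $\ell_1$ norms gives the inequality of Definition 1 at this cut, for all $\mathcal L$ and $\mathcal R$ at once. The same argument with $t=v_I(q')$ treats the pair $G_I^q$, $A_I^{qq'}$.

There are at most $2n^2T^3$ applications of Lemma 2. We give each one failure probability $\delta/(4n^2T^3)$. There are also at most $2nT^2$ probe entries, and each is below $1/K$ with probability at most $1/(\sigma K)$. A union bound finishes the proof. ∎

### A.4 Proof of Lemma 4

Let $I=[a,b]$ and $a\le s\le b-2$. By (1),
$$A_I^{qq'}=\sum_{r,r'}A_{[a,s]}^{qr}\otimes C_{s+1}^{rr'}\otimes A_{[s+2,b]}^{r'q'},\qquad\sum_{r,r'}\|C_{s+1}^{rr'}\|\le n.$$
By (3) and the hypothesis,
$$\|(\Pi_{[a,s-1]}-\Pi_{[a,s]})A_{[a,s]}^{qr}\|\le2n\eta,\qquad\|(\mathrm{Id}-\Pi_{[s+2,b]})A_{[s+2,b]}^{r'q'}\|\le\eta.$$
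The norm of a tensor product is the product of the norms. So each of the at most $T$ terms of (5) contributes at most $2n^2\eta^2$. ∎

### A.5 Proof of Lemma 5

Let $J=[a,b]$. A term of (5) is $\mathcal L\mathcal R$, where $\mathcal L=Q_{[a,s-1]}-Q_{[a,s]}$ and $\mathcal R=\mathrm{Id}-Q_{[s+2,b]}$. These act on opposite sides of the cut of $I$ after position $s$. Both have norm at most $2w'$. Also $\|\mathcal LF\|\le2\zeta$ and $\|\mathcal RF\|\le\zeta$. Control gives $\|\mathcal L\mathcal RG\|\le6Kw'\zeta$, and there are at most $T$ terms. ∎

### A.6 Proof of Lemma 6

Put $\kappa=1/(10m)$. For an invertible matrix $W$, write $z=W\phi$ and
$$\Sigma=\mathbb E_\nu\frac{zz^\top}{|z|},\qquad\Phi(W)=\mathbb E_\nu|z|+\tau^2\|W\|_F^2.$$
Fractions with denominator $|z|=0$ are zero. Start from $W=\tau I/2$, for which $\Phi\le1$, and repeat the following.

1. From fresh samples, compute a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_2\le\tau^{18}$.
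2. Put $\Gamma=\hat\Sigma+\tau^2WW^\top$. If $\Gamma\succeq\kappa I$, stop.
3. Otherwise, take a unit vector $y$ with $y^\top\Gamma y<\kappa$, and replace $W$ by $(I+yy^\top)W/(1+6\kappa)$.

**The bound $\Phi\le1$ is preserved.** In Step 3 we have $y^\top\Sigma y+\tau^2|W^\top y|^2<2\kappa$. Moreover,
$$|(I+yy^\top)z|=\sqrt{|z|^2+3(y^\top z)^2}\le|z|+\frac{3(y^\top z)^2}{2|z|},$$
and $\|(I+yy^\top)W\|_F^2=\|W\|_F^2+3|W^\top y|^2$. So $\Phi((I+yy^\top)W)\le1+6\kappa$, and the division restores $\Phi\le1$.

In particular, $\|W\|_2\le1/\tau$ and $|z|\le\tau^{-2}$. By Hoeffding's inequality, Step 1 needs only polynomially many samples.

**Termination.** Each update multiplies $\det W$ by $2(1+6\kappa)^{-m}\ge2e^{-0.6}>e^{1/11}$. The determinant starts at $(\tau/2)^m$ and never exceeds $\tau^{-m}$. So there are at most $11m\ln(2/\tau^2)$ updates, and we take a union bound over their estimates. Each update multiplies $\|W^{-1}\|_2$ by at most $1+6\kappa$. Since $\tau\le1/10$,
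$$\|W^{-1}\|_2\le(2/\tau)(2/\tau^2)^{6.6}\le\tau^{-17}.$$

**The sketch.** Take $\psi=z/|z|$ and $\mu=\nu\cdot\Gamma^{-1}z$. The weight is at most $\sqrt m\,\kappa^{-1}\mathbb E|z|\le10m^{3/2}$.

For $f=\nu\cdot c^\top\phi=\nu\cdot z^\top W^{-\top}c$, the vector of coefficients $\langle\psi_i,f\rangle$ is $\Sigma W^{-\top}c$. Hence
$$\Pi f-f=\nu\cdot z^\top\Gamma^{-1}\big((\Sigma-\hat\Sigma)W^{-\top}c-\tau^2Wc\big).$$
Its norm is at most $\kappa^{-1}\cdot2\tau|c|\le20m^{3/2}\tau$. ∎

## Appendix B. Proof of Theorem 7

Run each call to Lemma 6 with failure probability $\delta/T^2$, and suppose that all calls succeed. We prove by induction on the length of $I$ that $\Pi_I$ has size at most $m$, weight at most $w$ and error at most $\eta$. For a single position the hypothesis is empty, and the same argument applies.

Write $F=F_I$ and $\xi=\eta^2+\tau$. Every $N^{O(1)}$ below has an absolute exponent that does not depend on $c_0$, $K$, $\eta$ or $I$.

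**Step 1.** Each $D_J$ has size at most $m_1=2Td^2m^2$ and weight at most $w_1=2Td^2w^2$. By Lemma 4 and (3),
$$\|(\mathrm{Id}-D_J)F\|\le2n^4T\eta^2\qquad(J\subseteq I). \tag{7}$$

**Step 2.** By (2), the exact matrix $B$ has rank at most $n^2$. It has at most $m_1^3$ entries, so its estimate satisfies $\|\hat B-B\|_2\le m_1^{3/2}\tau$. The $(n^2+1)$-st singular value of $\hat B$ is at most the same quantity. Therefore
$$\|(I-U)B\|_2\le2m_1^{3/2}\tau. \tag{8}$$

Write $U=\sum_ky_ky_k^\top$ with at most $n^2$ orthonormal vectors. Then
$$Q_J=\sum_k\big(\sqrt{m_1}\,y_k^\top\mu\big)\big(y_k^\top\psi/\sqrt{m_1}\big)^\top$$
is a sketch of size at most $n^2$ and weight at most $n^2\sqrt{m_1}\,w_1$.

With $D'=D_{J^-}D_{J^+}$, we have
$$(\mathrm{Id}-Q_J)F=(\mathrm{Id}-D_J)F+(D_J-Q_J)(\mathrm{Id}-D')F+(D_J-Q_J)D'F.$$
The first two terms have norm at most $N^{O(1)}\eta^2$ by (7), because
$$\mathrm{Id}-D'=(\mathrm{Id}-D_{J^-})+D_{J^-}(\mathrm{Id}-D_{J^+}).$$
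The third term equals $\sum_{i,j}((I-U)B)_{ij}\,\mu_i\otimes\mu'_j$. By (8), its norm is at most $2m_1^{3/2}w_1^3\tau$. Thus
$$\|(\mathrm{Id}-Q_J)F\|\le N^{O(1)}\xi\qquad(J\subseteq I).$$

**Step 3.** Apply Lemma 5 to $F$ and $G_I^q$ with the family $Q$. Apply it again to $G_I^q$ and $A_I^{qq'}$ with the family $\mathcal S[Q]$, whose weights are $N^{O(1)}$. This gives
$$\mathrm{err}(R)\le N^{O(1)}K^2\xi. \tag{9}$$
The size of $R$ is at most $2Td^2(2Td^2n^4)^2=m$, and we pad it with zero terms to exactly $m$. Its weight $w_R$ is $N^{O(1)}$.

**Step 4.** Each coefficient of $D_{[a,s]}F^{(s)}$ is a query whose test ignores the positions after $s$. Summing out those positions is a contraction that commutes with $D_{[a,s]}$. So (7) gives $\|h_s-F^{(s)}\|\le2n^4T\eta^2+w_1\tau$. By Lemma 1,
$$\big\|F-\|F\|\nu_I\big\|\le N^{O(1)}\xi. \tag{10}$$

**Step 5.** Let $\Omega=\{x:|\rho(x)|>\nu_I(x)/\tau\}$. Then
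$$\nu_I(\Omega)\le\tau\sum_x|\rho(x)|\le\tau w_R.$$
Fix an entry $A=A_I^{qq'}$. The probe entries are at least $1/K$, so $0\le A\le K^2F$ pointwise. Since $\|F\|\le n$, (10) gives
$$\|A\mathbf 1_\Omega\|\le K^2\big(n\tau w_R+N^{O(1)}\xi\big).$$

Put $c_i=\langle\chi_i,A\rangle\in[-1,1]$. The function $f=\nu_I\cdot c^\top\phi$ equals $RA$ outside $\Omega$ and vanishes on $\Omega$. Together with (9), this gives $\|A-f\|\le N^{O(1)}K^2\xi$.

By Lemma 6, $\Pi_I$ has size $m$ and weight at most $w$. Moreover,
$$\|(\mathrm{Id}-\Pi_I)A\|\le(1+w)\|A-f\|+20m^{3/2}\tau\le N^{O(1)}K^2\xi.$$

Choose $c_0$ at least as large as this exponent and the exponent in (10), and large enough that $\tau\le1/(10m)$. Then both errors are at most $2N^{c_0}K^2\eta^2\le\eta\le\epsilon$. This completes the induction.

**Evaluation.** Fix a string $x$. Consider all its substrings, with their positions, and all strings obtained from these by changing the last symbol. There are at most $dT^2$ of them. This collection is closed under taking substrings and under changing the last symbol.

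Let $y$ belong to the collection and occupy the interval $I$. Steps 1–5 compute $\nu_I(y)$ and the functions of $\Pi_I$ at $y$ in $N^{O(1)}$ operations. They use only stored coefficients and the functions of the sketches $\Pi_J$ at shorter strings of the collection. Filling in this table by increasing length evaluates everything in time $N^{O(1)}$.

Sampling from $\nu_I$ takes at most $dT$ such evaluations. The running time follows. ∎

## Appendix C. Proofs of Theorems 8 and 9

In both proofs we split the failure probability among Lemma 3, Theorem 7 and the sample averages.

### C.1 Proof of Theorem 8

Let $S=\sum_{\ell\ge0}\bar C^\ell$. Then $S\mathbf 1\le L\mathbf 1$ and $Sv_0=\mathbf 1$. So $Z=u^\top Sv$ satisfies
$$1/4\le(1-\sigma)^2\le Z\le nL.$$
The expected length under $p$ is at most $u^\top S^2\mathbf 1/Z\le4nL^2$. For $T=\lceil16nL^2/\epsilon\rceil$, strings longer than $T$ have total probability at most $\epsilon/4$.

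In (1), take $M_t=I$ and $C_t=C$. The entries of $u$ and $v$ are independent, with density at most $1/\sigma$. By Lemma 3, the probes $u_I=u$ and $v_I=v$ are $K_1$-good for $K_1=N^{O(1)}/(\sigma\delta)$.

Now replace $u$ by $u/(4Z)$. This multiplies each $F_I$ by a number in $[1/(4nL),1]$ and leaves $G_I^q$ unchanged. So the new probes are $4nLK_1$-good.

For these probes and $|I|=\ell$, we have $F_I=p_\ell/4$, where $p_\ell$ is the restriction of $p$ to strings of length $\ell$. Each query is therefore the expectation of $\psi(x)\mathbf 1_{|x|=\ell}/4$ under $p$. Theorem 7, with accuracy $\epsilon/(4T)$, yields distributions $\nu_\ell$ satisfying
$$\sum_{\ell=1}^T\big\|p_\ell-\|p_\ell\|\nu_\ell\big\|\le\epsilon.$$

Estimate the law of the length empirically, counting lengths above $T$ as zero. Polynomially many samples give $\ell_1$ error at most $\epsilon$, of which at most $\epsilon/2$ comes from the truncation. Let $\hat p$ draw a length $\ell$ from this estimate and then a string from $\nu_\ell$, or the empty string if $\ell=0$. Then $\|p-\hat p\|\le2\epsilon$, so $d_{\rm TV}(p,\hat p)\le\epsilon$. ∎

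### C.2 Proof of Theorem 9

For $T\le2$ the empirical distribution suffices. Otherwise, use (1) on positions $2,\dots,T-1$, with the transition matrices $M_t$ and with $C_t(c)=\mathrm{diag}(O_t(c\mid\cdot))$. For $I=[a,b]$,
$$A_I^{qq'}(x)=\Pr[o_I=x,\ s_{b+1}=q'\mid s_{a-1}=q].$$
Take
$$u_I(q)=\Pr[s_{a-1}=q]\,O_{a-1}(1\mid q),\qquad v_I(q')=O_{b+1}(1\mid q').$$
Then $F_I(x)=\Pr[o_{a-1}=1,\ o_I=x,\ o_{b+1}=1]$, so queries are sample averages.

The matrix $A_I$ depends only on the transitions and on the emissions inside $I$. Hence the entries of $(u_I,v_I)$ are independent of $A_I$ and of each other. Their densities are at most $1/(\sigma\pi_{\min})$. Lemma 3 and Theorem 7 give sketches of error at most $\epsilon'=\epsilon/(2nT)$.

Let $p$ be the law of the observations. For $s\ge3$, its marginal on $[1,s]$ is
$$p^{(s)}=\sum_{q,q'}\Pr[s_1=q]\;O_1(\cdot\mid q)\otimes A_{[2,s-1]}^{qq'}\otimes O_s(\cdot\mid q').$$
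So $\|(\mathrm{Id}-\Pi_{[2,s-1]})p^{(s)}\|\le n\epsilon'$.

As a sketch on $[1,s]$, the operator $\Pi_{[2,s-1]}$ has size at most $d^2m$ and weight at most $d^2w$. Estimating its coefficients on $p^{(s)}$ from samples gives $h_s$ with $\|h_s-p^{(s)}\|\le2n\epsilon'$. For $s\le2$, use empirical frequencies. Lemma 1 now gives $\hat p$ with $\|p-\hat p\|\le4nT\epsilon'=2\epsilon$. ∎

## References

[BCLQ14] B. Balle, X. Carreras, F. Luque, A. Quattoni. Spectral learning of weighted automata. *Machine Learning*, 2014.

[BCPV19] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.

[BR05] H. Bang, J. Robins. Doubly robust estimation in missing data and causal inference models. *Biometrics*, 2005.

[Che26] Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.

[CT04] A. Clark, F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *JMLR*, 2004.

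[DDE05] P. Dupont, F. Denis, Y. Esposito. Links between probabilistic automata and hidden Markov models. *Pattern Recognition*, 2005.

[DV08] J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 2008.

[Fla62] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.

[HGKD16] Q. Huang, R. Ge, S. Kakade, M. Dahleh. Minimal realization problems for hidden Markov models. *IEEE Trans. Signal Processing*, 2016.

[HKZ12] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.

[KKMZ23] S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

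[Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

[LM24] A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

[LOV15] C. Lubich, I. Oseledets, B. Vandereycken. Time integration of tensor trains. *SIAM J. Numer. Anal.*, 2015.

[MR05] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

[RST98] D. Ron, Y. Singer, N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *JCSS*, 1998.

[SKLV17] V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. *NIPS*, 2017.

[ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 2004.

[Woj91] P. Wojtaszczyk. *Banach Spaces for Analysts*. Cambridge University Press, 1991.
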